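# THE BEST PAIR OF MATRICES FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM WITH USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated facility location problem with $m$ facilities, nonnegative costs and strict user preferences. A known lower bound is obtained by writing the objective as a row selection problem for a pair of matrices and solving a linear relaxation. Many pairs describe the same objective, and we ask which of them is the best. We show that the best bound is the minimum of the linearized objective over normalized polymatroids. The worst-case ratio of the optimum to this bound lies between $m/4+1/2$ and $m/4+1$. For rational data, a pair with ratio at most $m/4+1$ can be built in polynomial time. In contrast, the ratio can be exponential in $m$ for the standard pair, and also for the one-level relaxation with all clique inequalities.

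**Key words.** Facility location, user preferences, pair of matrices, polymatroid, duality gap.

## 1 Introduction

In location models with user preferences, a company opens facilities and each user goes to the open facility that he likes most. The company pays for both opening and service. The resulting bilevel problem is the Uncapacitated Facility Location Problem with User Preferences (UFLPUP). Exact methods for it depend on good lower bounds.

One-level reformulations of UFLPUP go back to Gorbachevskaya [9]. Hansen, Kochetov and Mladenović [12] gave a stronger one. They compared it with a second bound $LB$, obtained by passing to a pseudo-Boolean polynomial and then, following Beresnev [5], to a pair of matrices. They showed that $LB$ can be better by an arbitrary factor. Later, Cánovas et al. [6] and Vasil'ev, Klimentova and Kochetov [16] strengthened the one-level model by inequalities of set packing type.

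The polynomial is determined by the objective function, but the pair of matrices is not. One can merge columns, split them, or add columns that cancel, and the bound may change. Let $LB^*$ be the best bound obtainable in this way. We ask what $LB^*$ is, and how far it can be from the optimum $F^*$. Questions of this kind underlie roof duality for quadratic functions [11], but we have not seen this one considered. For nonnegative costs and strict preferences we prove the following.

- $LB^*$ is the minimum of a linear function over polymatroids. It is attained by a pair whose second matrix has at most three values in each column.
- With two values per column, as in [12], the optimum can exceed the bound by the factor $2^{(m-3)/2}$. The same holds for the one-level relaxation with all clique inequalities.
- We always have $F^*\le (m/4+1)LB^*$. For rational data, a pair with this guarantee can be found in polynomial time.
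- The factor $m/4+1$ cannot be lowered by more than $1/2$. For fixed $\varepsilon>0$, the ratio reaches $(1/4-\varepsilon)m$ with only $O(m)$ users.

The closest earlier estimate is due to Balas [4]. For set covering with $m$ variables and unit costs, the worst ratio of the integer optimum to the fractional one is exactly $\lfloor (m+1)^2/4\rfloor/m$. Set covering is a location problem in which users simply choose a cheapest facility. So, with a suitable pair of matrices, arbitrary costs and arbitrary preferences together add at most $1/2$ to the worst case of this very special problem.

Section 2 defines the problem and the bounds. Section 3 identifies the best pair of matrices. The duality gaps of the earlier bounds and of the best pair are estimated in Sections 4 and 5. Worst-case instances are given in Section 6, and Section 7 contains final remarks.

## 2 Problem formulation

Let $I=\{1,\dots,m\}$ be the set of facilities and $J=\{1,\dots,n\}$ the set of users. The fixed costs are $f_i\ge0$ and the transportation costs are $c_{ij}\ge 0$. Each user ranks the facilities strictly, and $S_{ij}$ is the set of facilities that user $j$ prefers to $i$. For a nonempty set $S\subseteq I$ of open facilities, the total cost is

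$$F(S)=\sum_{i\in S}f_i+\sum_{j\in J}\ \sum_{i\in S:\ S\cap S_{ij}=\emptyset}c_{ij}.$$

The problem is to find $F^*=\min_{S\neq\emptyset}F(S)$. We write $T+i$ for $T\cup\{i\}$, and $p(U)=\sum_{i\in U}p_i$ for a vector $p$.

The one-level relaxation of [12] is

$$F_{LP}=\min\ \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad \sum_{i\in I}x_{ij}=1,\qquad 0\le x_{ij}\le y_i\le 1,\qquad i\in I;\ j\in J,\tag{2}$$

$$y_i\le x_{ij}+\sum_{k\in S_{ij}}x_{kj},\qquad i\in I;\ j\in J.\tag{3}$$

Call $x_{ij}$, $y_i$ and $1-y_i$ *literals*. Two literals *conflict* if no integer solution makes both equal to 1. A *clique inequality* says that the sum of a set of pairwise conflicting literals is at most 1. Adding all these inequalities to (1)–(3) gives a bound $F_{CL}\ge F_{LP}$.

It is convenient to treat all costs in the same way. A *charge* $e=(i_e,T_e,c_e)$ consists of a facility $i_e$, a set $T_e\subseteq I\setminus\{i_e\}$ and a cost $c_e\ge0$. It is *paid* at $S$ if $i_e\in S$ and $S\cap T_e=\emptyset$. Then $F(S)$ is the total cost of the paid charges in the list $E$ of all $(i,\emptyset,f_i)$ and $(i,S_{ij},c_{ij})$.

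Conversely, any charge $(i,T,c)$ can be produced by one user. He ranks $T$ first and $i$ next, and his transportation cost is $c$ at $i$ and zero elsewhere.

Put $\chi_U(S)=1$ if $S\cap U\ne\emptyset$, and $\chi_U(S)=0$ otherwise. Thus $\chi_U=1-\prod_{i\in U}z_i$, where $z_i=1$ for a closed facility. The functions $\chi_U$, $U\neq\emptyset$, form a basis of the space of functions on nonempty subsets of $I$, and $\chi_I=1$. Hence every such function has a unique expansion $G=\sum_{U\ne\emptyset}w_U\chi_U$. For a set function $h$ with $h(\emptyset)=0$ we define the linearization

$$\langle G,h\rangle=\sum_{U\neq\emptyset}w_Uh(U).$$

The indicator that $e$ is paid is $P_e=\chi_{T_e+i_e}-\chi_{T_e}$. With the notation $h(i\,|\,T)=h(T+i)-h(T)$ we get

$$F=\sum_{e\in E}c_eP_e,\qquad \langle F,h\rangle=\sum_{e\in E}c_e\,h(i_e\,|\,T_e).\tag{4}$$

## 3 The best pair of matrices

Let $A$ and $B$ be real matrices with row set $I$ and column sets $J_1$ and $J_2\ne\emptyset$. The pair $(A,B)$ *represents* $F$ if

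$$F(S)=\sum_{k\in J_1}\max_{i\in S}a_{ik}+\sum_{j\in J_2}\min_{i\in S}b_{ij}\qquad\text{for all }S\ne\emptyset .$$

We split each column of $A$ into its level sets and move constants to $B$. Then column $k$ of $A$ has a value $a_k\ge0$ on a set $\alpha_k$ and is zero elsewhere, so it contributes $a_k\chi_{\alpha_k}$. The columns of $B$ are arbitrary. The linear relaxation from [12] is

$$V(A,B)=\min\ \sum_{k\in J_1}a_kt_k+\sum_{j\in J_2}\sum_{i\in I}b_{ij}p^j_i\tag{5}$$

$$\text{s.t.}\quad p^j\ge0,\qquad p^j(I)=1,\qquad t_k\ge p^j(\alpha_k),\qquad k\in J_1;\ j\in J_2.\tag{6}$$

Given $S$, take $t_k=\chi_{\alpha_k}(S)$ and concentrate $p^j$ on a best row of $S$ for column $j$. This shows that $V(A,B)\le F^*$.

The bound $LB$ of [12] is the value of (5), (6) for a pair with one column for each monomial of the polynomial. In that pair, each column of $B$ has at most two values. We define

$$LB^*=\sup\{V(A,B)\mid (A,B)\text{ represents }F\}.$$

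Let $H$ be the polytope of normalized polymatroids. These are the nondecreasing submodular functions $h$ on the subsets of $I$ with $h(\emptyset)=0$ and $h(I)=1$.

**Theorem 3.1** We have $LB^*=\min_{h\in H}\langle F,h\rangle$. The supremum is attained by a pair in which each column of $B$ has at most three values.

**Proof.** Let $(A,B)$ represent $F$ and let $h\in H$. Sort a column $b$ of $B$ so that $b_{i_1}\le\dots\le b_{i_m}$, and put $\beta_l=\{i_1,\dots,i_l\}$, $\beta_0=\emptyset$. This column contributes the function

$$\sum_{l=1}^m b_{i_l}(\chi_{\beta_l}-\chi_{\beta_{l-1}}).$$

Assign to it the greedy vector of Edmonds [8], $p_{i_l}=h(\beta_l)-h(\beta_{l-1})$. Then $p\ge0$ and $p(I)=1$. By submodularity,

$$p(\alpha)\le\sum_{l:\ i_l\in\alpha}\big(h(\alpha\cap\beta_l)-h(\alpha\cap\beta_{l-1})\big)=h(\alpha)$$

for every $\alpha\subseteq I$. These vectors and $t_k=h(\alpha_k)$ therefore satisfy (6). The objective value is $\langle F,h\rangle$, so $V(A,B)\le\langle F,h\rangle$.

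For the converse we use three elementary pairs. Here $\mathbf 1_U$ is the incidence vector of $U$.

(a) A constant $\lambda$ is represented by one constant column of $B$, and $V=\lambda$.

(b) For $U\subseteq W$, the function $\chi_W-\chi_U$ is represented by the column $\mathbf 1_W$ in $A$ and the column $-\mathbf 1_U$ in $B$. We have $V\ge0$, since $t_W\ge p(W)\ge p(U)$.

(c) The function $\chi_U+\chi_W-\chi_{U\cup W}-\chi_{U\cap W}$ is represented by the columns $\mathbf 1_U,\mathbf 1_W$ in $A$ and the single column $-\mathbf 1_U-\mathbf 1_W$ in $B$. We have $V\ge0$, since $t_U+t_W\ge p(U)+p(W)$.

Multiplying a pair by a nonnegative number multiplies both its function and its value $V$ by that number. Placing pairs side by side adds their functions. The new value $V$ is at least the sum of the old ones, because a solution of (6) restricts to a solution for each part. Thus every identity

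$$F=\lambda+\sum_\nu\lambda_\nu G_\nu,\qquad \lambda_\nu\ge0,\quad G_\nu\text{ of type (b) or (c)},\tag{7}$$

gives a pair that represents $F$ and has $V\ge\lambda$.

The polytope $H$ is defined by $\langle\chi_I,h\rangle=1$ and the inequalities $\langle G,h\rangle\ge0$ for all $G$ of types (b) and (c). By linear programming duality, (7) holds with $\lambda=\min_{h\in H}\langle F,h\rangle$. □

**Corollary 3.1** We have $LB^*\ge\max\{LB,F_{LP}\}$. If every user ranks the facilities in nondecreasing order of $c_{ij}$, then $LB^*$ equals the classical bound (1), (2).

**Proof.** The inequality $LB^*\ge LB$ holds by definition. For $h\in H$, the point $y_i=h(\{i\})$, $x_{ij}=h(i\,|\,S_{ij})$ satisfies (2), (3) and has cost $\langle F,h\rangle$. So $LB^*\ge F_{LP}$.

Now let the rankings follow the costs, and let $(x,y)$ satisfy (2). The function $h(U)=\min\{1,y(U)\}$ belongs to $H$. The numbers $h(i\,|\,S_{ij})$ form a cheapest fractional assignment of user $j$ under the capacities $y_i$. Hence $\langle F,h\rangle$ is at most the cost of $(x,y)$. □

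So for the classical problem no choice of the pair improves the usual relaxation. With preferences the choice matters a great deal.

## 4 Duality gap of the earlier bounds

**Theorem 4.1** For every odd $m\ge5$ there is an instance with $m-2$ users and costs in $\{0,1\}$ such that $F^*=LB^*=1$ and

$$F_{LP}\le F_{CL}\le 2^{-(m-3)/2}.$$

Moreover, $V(A,B)\le2^{-(m-3)/2}$ for every representing pair with at most two values in each column of $B$. In particular, this holds for $LB$.

**Proof.** Let $m=2q+1$. Divide the facilities into layers $L_l=\{2l-1,2l\}$, $l=1,\dots,q$, and $L_{q+1}=\{m\}$. Put $f_1=f_2=1$ and $f_i=0$ for $i>2$.

For each $l\le q$ and $i\in L_{l+1}$ introduce one user. His ranking begins with $2l-1,\,2l,\,i$, followed by $m$ if $i\ne m$. His cost is 1 at $i$ and zero elsewhere. For $h\in H$, submodularity gives

$$1=\sum_{i=1}^m h(i\,|\,\{1,\dots,i-1\})\le h(\{1\})+h(\{2\})+\sum_{l=1}^q\sum_{i\in L_{l+1}}h(i\,|\,L_l)=\langle F,h\rangle .$$

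Since $F(\{1\})=1$, we get $F^*=LB^*=1$.

Put $\varepsilon_l=2^{l-q-1}$. For $l\le q$, let $\bar p^{\,l}$ be the probability vector with $\varepsilon_l$ on each facility of $L_l$ and $1-2\varepsilon_l$ on $m$. Note that $2\varepsilon_1=2^{-(m-3)/2}$.

*Pairs with two values.* Define $g(U)=\max_l\bar p^{\,l}(U)$. A column of $B$ with at most two values contributes $b\chi_I-b'\chi_\beta$ for some set $\beta$ and some $b'\ge0$. Assign to it a vector $\bar p^{\,l}$ with $\bar p^{\,l}(\beta)=g(\beta)$, and put $t_k=g(\alpha_k)$. This solution satisfies (6) and has value $\langle F,g\rangle$. For $i\in L_{l+1}$ we have $g(L_l+i)=g(L_l)=2\varepsilon_l$. So (4) gives

$$\langle F,g\rangle=g(\{1\})+g(\{2\})=2\varepsilon_1.$$

*The clique bound.* Put $y_i=\varepsilon_l$ for $i\in L_l$, $l=1,\dots,q+1$. Give the user of $i\in L_{l+1}$ the assignment vector $\bar p^{\,l}$. Since $\varepsilon_{l+1}=2\varepsilon_l$, this point satisfies (2), (3). Its cost is $2\varepsilon_1$.

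It remains to check the clique inequalities. We may ignore literals of value zero. None of the others requires $m$ to be closed. Hence two of them conflict only if one opens a facility that the other closes. They are of two kinds.

The literals $y_i$ and $x_{ij}$ with $i\in L_l$, $l\le q$, have value $\varepsilon_l$. Each opens $i$ and closes at most the other facility of $L_l$. A clique contains at most two of them. If it contains two, they open different facilities of one layer. Their sum is therefore at most 1.

The other literals are $y_m$, $1-y_i$ and $x_{mj}$. They open no facility except $m$, so a clique contains at most one of them. There are three cases.

- The literal $y_m$ conflicts with no literal of positive value.
- The literal $1-y_i$, $i\in L_l$, has value $1-\varepsilon_l$. The clique contains at most one more literal, and its value is $\varepsilon_l$.
- The literal $x_{mj}$, where $j$ is the user of $i\in L_{l+1}$, has value $1-2\varepsilon_l$. The other literals of the clique open facilities of $L_l+i$. Their sum is at most $2\varepsilon_l=\varepsilon_{l+1}$.

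In each case the clique inequality holds. □

## 5 Duality gap of the best pair

Put $\rho=m/4+1$. A *closing sequence* is a list $D=(e_1,\dots,e_m)$ of charges from $E$ such that the facilities $i_{e_1},\dots,i_{e_m}$ are distinct and

$$T_{e_k}\subseteq C_{k-1},\qquad\text{where } C_k=\{i_{e_1},\dots,i_{e_k}\},\quad C_0=\emptyset .$$

For $h\in H$, submodularity gives

$$1=\sum_{k=1}^m h(i_{e_k}\,|\,C_{k-1})\le\sum_{e\in D}h(i_e\,|\,T_e).\tag{8}$$

Such chain estimates are familiar in database theory [1]. The main task is to find a cheap closing sequence. The difficulty is that closing one facility sends its users elsewhere, so that new charges are paid at the other facilities. The next lemma follows this process. Its second step is an exchange in the spirit of pipage rounding [2].

**Lemma 5.1** Let $\tau>0$, $u_e=\rho c_e/\tau$, and let $\xi_e\ge0$, $e\in E$, be arbitrary. Then there is either a nonempty set $S$ with $F(S)<\tau$, or a closing sequence $D$ with

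$$\sum_{e\in D}\xi_e\le\sum_{e\in E}u_e\xi_e .\tag{9}$$

For rational data, one of these objects can be found in polynomial time.

**Proof.** We maintain a set $S$, a list $D$, a set of *counted* charges, and a *stake* $s_i$ for each $i\in S$. Initially $S=I$, the list is empty, no charge is counted, and all stakes are 1. By a charge of $i$ we mean a charge with $i_e=i$. For $i\in S$ define:

- the *load* $\ell_i$, the sum of $u_e$ over the counted charges of $i$;
- the *reserve* $r_i$, the sum of $u_e\xi_e$ over the uncounted charges of $i$;
- the *price* $\pi_i$, the least $\xi_e$ among the counted charges of $i$, or 0 if there are none;
- the *deficit* $\delta_i=1-s_i(1-\ell_i)$.

The following properties hold between steps.

1. For $i\in S$ we have $s_i>0$ and $0\le\delta_i<1$, and hence $\ell_i<1$. Also $\sum_{i\in S}s_i\le m$.
2. If $\delta_i>0$, then $i$ has a counted charge.
3. Every counted charge of a facility in $S$ is paid at $S$.

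We also show that the potential

$$\Psi=\sum_{e\in D}\xi_e+\sum_{i\in S}(\delta_i\pi_i+s_ir_i)$$

never increases. Its initial value is the right-hand side of (9). Apply the following steps as long as one of them is possible.

*Step 1.* Take an uncounted charge $e$ that is paid at $S$, and count it. Let $i=i_e$. The deficit $\delta_i$ grows by $s_iu_e$, and $s_ir_i$ drops by $s_iu_e\xi_e$. The new price is at most $\xi_e$. If the old deficit was positive, then by property 2 the new price is also at most the old one. Hence $\delta_i\pi_i$ grows by at most $s_iu_e\xi_e$, and $\Psi$ does not increase.

*Step 2.* Take two facilities $i,k\in S$ with positive deficits. Replace their stakes by $s_i+\theta$ and $s_k-\theta$. The values of $\theta$ that keep both deficits in $[0,1]$ form a bounded closed interval with 0 in its interior. On this interval the stakes are nonnegative and $\Psi$ is affine in $\theta$. Choose an endpoint at which $\Psi$ does not increase. There one of the two deficits is 0 or 1.

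After each step, close every facility with $\delta_i\ge1$. That is, delete it from $S$ and append to $D$ one of its counted charges with $\xi_e=\pi_i$. This does not increase $\Psi$, because $\pi_i\le\delta_i\pi_i+s_ir_i$. By property 3, the set $T_e$ consists of facilities closed earlier. A facility with zero stake has deficit 1 and is closed. So properties 1–3 hold again.

Step 1 is applied at most $|E|$ times. Each application raises the number of facilities in $S$ with positive deficit by at most one, and Step 2 lowers this number. So the procedure stops after at most $2|E|$ steps.

If it stops with $S=\emptyset$, then $D$ is a closing sequence and $\Psi=\sum_{e\in D}\xi_e$. This gives (9).

Suppose it stops with $S\ne\emptyset$. All charges paid at $S$ are counted, so $\sum_{i\in S}\ell_i=\rho F(S)/\tau$. At most one facility has a positive deficit, and its load is less than 1. Every other facility satisfies $s_i(1-\ell_i)=1$, and therefore

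$$\ell_i=s_i\,\ell_i(1-\ell_i)\le s_i/4 .$$

Thus $\sum_{i\in S}\ell_i<m/4+1=\rho$, that is, $F(S)<\tau$.

Finally, every stake lies in $[0,m]$ and is an integer combination of 1 and the numbers $1/(1-\ell_i)$ met so far. So all numbers have polynomial length. □

**Theorem 5.1** Every instance with $m$ facilities, nonnegative costs and strict preferences satisfies

$$LB^*\le F^*\le\Big(\frac m4+1\Big)LB^* .$$

**Proof.** By (4) and Theorem 3.1 we have $LB^*\ge0$, so we may assume $F^*>0$. Let $h\in H$. Apply Lemma 5.1 with $\tau=F^*$ and $\xi_e=h(i_e\,|\,T_e)$. The first outcome is impossible. By (8), (9) and (4),

$$1\le\sum_{e\in D}\xi_e\le\frac{\rho}{F^*}\langle F,h\rangle .$$

Now minimize over $h$. □

The pair in Theorem 3.1 may have exponentially many columns. The same guarantee can be reached with a small pair. We use the ellipsoid method as in Carr and Vempala [7].

**Theorem 5.2** For rational data, one can find in polynomial time a nonempty set $S$ and a pair $(A,B)$ representing $F$ such that

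$$F(S)\le\Big(\frac m4+1\Big)V(A,B).$$

Each column of $B$ has at most three values.

**Proof.** Scale the costs to integers. Fix an integer $\tau\ge1$ and put $u_e=\rho c_e/\tau$. We first show how to find either a set with $F(S)<\tau$ or a representing pair with $V\ge\tau/\rho$. Consider the system

$$\xi\ge0,\qquad\sum_{e\in D}\xi_e-\sum_{e\in E}u_e\xi_e\ge1\quad\text{for all closing sequences }D .$$

Run the ellipsoid method [10] on it. At a point $\xi\ge0$, Lemma 5.1 returns either a set with $F(S)<\tau$, in which case we stop, or a violated inequality.

If we never stop, then in polynomial time we obtain sequences $D_1,\dots,D_N$ whose inequalities have no common nonnegative solution. By Farkas' lemma there are $\lambda_\nu\ge0$ with $\sum_\nu\lambda_\nu=1$ and

$$\bar u_e:=u_e-\sum_{\nu:\ e\in D_\nu}\lambda_\nu\ge0,\qquad e\in E.$$

They can be computed by linear programming. Then

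$$\frac\rho\tau F=1+\sum_{\nu}\lambda_\nu\Big(\sum_{e\in D_\nu}P_e-1\Big)+\sum_{e\in E}\bar u_eP_e .$$

Each $P_e$ is of type (b). For a closing sequence $D$,

$$\sum_{e\in D}P_e-1=\sum_{k=1}^m\big(\chi_{T_{e_k}+i_{e_k}}+\chi_{C_{k-1}}-\chi_{C_k}-\chi_{T_{e_k}}\big).$$

Each summand is of type (c), because the sets $T_{e_k}+i_{e_k}$ and $C_{k-1}$ have union $C_k$ and intersection $T_{e_k}$. So we have an identity (7) with $\lambda=\tau/\rho$ and polynomially many terms. It gives the required pair.

Now use bisection. Keep integers $\tau_0\le\tau_1$, a pair with $V\ge\tau_0/\rho$, and a set with $F(S)\le\tau_1$. Start from $\tau_0=0$ with the pair given by (4), and from $\tau_1=F(I)$ with $S=I$. While $\tau_0<\tau_1$, test $\tau=\lceil(\tau_0+\tau_1)/2\rceil$. According to the outcome, put $\tau_0=\tau$ or $\tau_1=\tau-1$. At the end, $F(S)\le\tau_1=\tau_0\le\rho V$. □

Theorem 5.1 also has a meaning outside location theory. A *coverage function* is a function $g(U)=\sum_{S\ne\emptyset}\mu_S\chi_U(S)$ with all $\mu_S\ge0$.

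**Corollary 5.1** For every $h\in H$ there is a coverage function $g$ such that $h-g$ is nondecreasing and $g(I)\ge1/(m/4+1)$.

**Proof.** Maximize $g(I)=\sum_S\mu_S$ subject to $g(i\,|\,T)\le h(i\,|\,T)$ for all $T$ and $i\notin T$. The dual problem is to minimize $\langle F,h\rangle$ over all lists of charges with $F^*\ge1$. Every such list comes from an instance of UFLPUP. So the dual value is at least $1/\rho$ by Theorem 5.1. □

In database theory one maximizes $h(I)$ under upper bounds on differences $h(W)-h(U)$, $U\subseteq W$; see [14]. By Corollary 5.1, the maximum over polymatroids is at most $m/4+1$ times the maximum over coverage functions.

## 6 Worst-case instances

We first check that no pair of matrices removes the set covering gap of Balas [4].

**Theorem 6.1** For every $m$ there is an instance with

$$\frac{F^*}{LB^*}\ge\frac1m\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor\ge\frac m4+\frac12 .$$

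**Proof.** Put $k=\lfloor(m+1)/2\rfloor$ and $f_i=1$, $i\in I$. For each $k$-element set $U$ introduce a user who ranks $U$ first. His cost is 0 on $U$ and $m$ elsewhere. A set that meets all these $U$ has at least $m-k+1$ elements, so $F^*=m-k+1$.

For $h(W)=\min\{1,|W|/k\}$, formula (4) gives $\langle F,h\rangle=m/k$. Thus $0<LB^*\le m/k$, and the ratio is at least $k(m-k+1)/m$. □

This instance has exponentially many users. For the classical problem that is unavoidable, since its ratio is $O(\log n)$ [13]. With preferences, linearly many users suffice. The construction adapts the erasure codes of Alon and Luby [3] and the expander codes of Sipser and Spielman [15].

**Theorem 6.2** For every $\varepsilon\in(0,1/4)$ there is a constant $K$ with the following property. For all sufficiently large $m$, some instance with $m$ facilities and at most $Km$ users satisfies $F^*/LB^*\ge(1/4-\varepsilon)m$.

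**Proof.** Take $M=\lceil\varepsilon m\rceil$ *auxiliary* facilities with fixed cost 0, and $N=m-M$ *main* facilities with fixed cost 1. Put

$$Q=\lceil\varepsilon M\rceil,\qquad\gamma=\varepsilon^2/324,\qquad d=\lceil1/(4\varepsilon^3\gamma)\rceil .$$

We need two random structures.

First, each auxiliary facility picks four of $Q$ *checks*, independently and uniformly. We identify a check with the set of facilities that picked it. Suppose a set of $s$ auxiliary facilities meets no check in exactly one element. Then its $4s$ picks fall into at most $2s$ checks. For $1\le s\le\gamma M$, the probability that such a set exists is at most

$$\binom Ms\binom Q{2s}\Big(\frac{2s}Q\Big)^{4s}\le\Big(\frac{108Ms}{Q^2}\Big)^s\le3^{-s}.$$

Here we used $\binom ab\le(3a/b)^b$. The sum over $s$ is less than 1, so we can fix checks with the following property.

(P1) Every nonempty set of at most $\gamma M$ auxiliary facilities meets some check in exactly one element.

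Second, each auxiliary facility $b$ picks main facilities $\varphi(b,1),\dots,\varphi(b,2d)$, independently and uniformly. Let $Y$ be a set of at most $(1/2-\varepsilon)N$ main facilities. Call $b$ *bad* for $Y$ if more than $d$ of its picks lie in $Y$. By Hoeffding's inequality, this has probability at most $\exp(-4\varepsilon^2d)$. The probability that some such $Y$ has more than $\gamma M$ bad facilities is at most

$$2^N2^M\exp(-4\varepsilon^2d\gamma M)\le2^m\exp(-m)<1.$$

So we can fix $\varphi$ with the following property.

(P2) Every set of at most $(1/2-\varepsilon)N$ main facilities has at most $\gamma M$ bad facilities.

Introduce one user for each of the following charges:

(i) $(b,\ C\setminus\{b\},\ m)$ for each check $C$ and each $b\in C$;

(ii) $(b,\ \{\varphi(b,l)\mid l\in\Lambda\},\ m)$ for each auxiliary $b$ and each $d$-element set $\Lambda\subset\{1,\dots,2d\}$;

(iii) $(i,\ \{b\mid b\text{ picked }i\},\ m)$ for each main facility $i$.

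There are at most $(4^d+4)m$ users.

Suppose that $F(S)<(1/2-\varepsilon)N$ for a nonempty set $S$. Then none of these charges is paid, and the set $Y$ of main facilities in $S$ has fewer than $(1/2-\varepsilon)N$ elements. By (ii), every auxiliary facility in $S$ is bad for $Y$. By (P2) there are at most $\gamma M$ of them. By (P1) and (i) there are none. Then (iii) gives $Y=\emptyset$, a contradiction. Hence

$$F^*\ge(1/2-\varepsilon)N.$$

Let $\mathcal W$ be the space of tuples $(g_b)$ of real polynomials of degree less than $d$, one for each auxiliary facility, such that $\sum_{b\in C}g_b=0$ for every check $C$. We have $\dim\mathcal W\ge d(M-Q)$, which is positive for large $m$.

Say that an auxiliary facility $b$ observes $g_b$, and that a main facility $i$ observes all values $g_b(l)$ with $\varphi(b,l)=i$. Let $h(U)$ be the rank of the linear map from $\mathcal W$ to the observations of $U$, divided by $\dim\mathcal W$. Then $h\in H$.

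For each charge $(i,T,m)$ above, the observations of $T$ determine those of $i$. In case (i) this follows from the check equation, in case (ii) from interpolation, and in case (iii) from the definition. So $h(i\,|\,T)=0$, and only the fixed costs remain in (4). The main facilities observe $2dM$ numbers in total. Therefore

$$0<LB^*\le\sum_{i\text{ main}}h(\{i\})\le\frac{2dM}{d(M-Q)}=\frac2{1-Q/M}.$$

It follows that

$$\frac{F^*}{m\,LB^*}\ge\frac{1-2\varepsilon}{4}\cdot\frac Nm\Big(1-\frac QM\Big).$$

As $m\to\infty$, the right-hand side tends to $(1-2\varepsilon)(1-\varepsilon)^2/4$, which exceeds $1/4-\varepsilon$. □

## 7 Concluding remarks

Two values in each column of $B$ allow an exponential ratio. Three values are enough to reach the best bound that any pair can give, and its worst-case ratio is $m/4+O(1)$. We have not determined the exact additive term, which lies between $1/2$ and $1$.

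The comparison with $F_{CL}$ concerns the worst case only. We do not claim that $LB^*\ge F_{CL}$ for every instance. Likewise, the pair in Theorem 5.2 has the stated guarantee but need not attain $LB^*$.

We report no computational experiments. It would be useful to learn whether the covering inequalities $\sum_{e\in D}P_e\ge1$, which are linear in the variables $x_{ij}$ and $y_i$, also help as cutting planes.

## References

[1] Abo Khamis M., Ngo H. Q., Suciu D.: Computing join queries with functional dependencies. *Proceedings of PODS 2016*, 327–342.

[2] Ageev A. A., Sviridenko M. I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8 (2004), 307–328.

[3] Alon N., Luby M.: A linear time erasure-resilient code with nearly optimal recovery. *IEEE Transactions on Information Theory* 42 (1996), 1732–1736.

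[4] Balas E.: A sharp bound on the ratio between optimal integer and fractional covers. *Mathematics of Operations Research* 9 (1984), 1–5.

[5] Beresnev V. L.: Algorithms for minimization of polynomials in Boolean variables. *Problemy Kibernetiki* 36 (1979), 225–246 (in Russian).

[6] Cánovas L., García S., Labbé M., Marín A.: A strengthened formulation for the simple plant location problem with order. *Operations Research Letters* 35 (2007), 141–150.

[7] Carr R., Vempala S.: Randomized metarounding. *Random Structures and Algorithms* 20 (2002), 343–352.

[8] Edmonds J.: Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[9] Gorbachevskaya L. E.: Polynomially solvable and NP-hard bilevel standardization problems. Ph.D. Thesis, Sobolev Institute of Mathematics, Novosibirsk, 1998 (in Russian).

[10] Grötschel M., Lovász L., Schrijver A.: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

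[11] Hammer P. L., Hansen P., Simeone B.: Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming* 28 (1984), 121–155.

[12] Hansen P., Kochetov Yu., Mladenović N.: Lower bounds for the uncapacitated facility location problem with user preferences. *Proceedings of the 2nd International Workshop on Discrete Optimization Methods in Production and Logistics*, 2004, 50–55. Also Les Cahiers du GERAD G-2004-24.

[13] Hochbaum D. S.: Heuristics for the fixed cost median problem. *Mathematical Programming* 22 (1982), 148–162.

[14] Im S., Moseley B., Ngo H. Q., Pruhs K., Samadian A.: Optimizing polymatroid functions. arXiv:2211.08381, 2022.

[15] Sipser M., Spielman D. A.: Expander codes. *IEEE Transactions on Information Theory* 42 (1996), 1710–1722.

[16] Vasil'ev I. L., Klimentova K. B., Kochetov Yu. A.: New lower bounds for the facility location problem with clients' preferences. *Computational Mathematics and Mathematical Physics* 49 (2009), 1010–1020.
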